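# Efficiency of Root Finding Expected Improvement under a Correctly Specified Stochastic Kriging Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study calibration by noisy root finding, in which a stochastic kriging metamodel of $m$ signed discrepancies in $d\ge m$ parameters is sampled by the root finding expected improvement (EI) rule of Jeon and Shashaani. We assume that the discrepancy is drawn from the Gaussian field used by the metamodel (squared exponential, or Matérn with $\nu>2$) and that the noise is Gaussian with a known variance function $\lambda$.

Suppose that a root exists and that the rule is supplemented by an arbitrarily sparse space-filling sequence. We prove that, almost surely, the recommended point converges to a single root $\theta_\infty$ and the cumulative squared discrepancy is asymptotic to $m\lambda(\theta_\infty)\log n$. The discrepancy at the recommended point is asymptotically normal with variance $\lambda(\theta_\infty)/n$. Neither formula involves $d$ or the kernel, and no sequential design working at the same noise level improves either constant.

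The space-filling points are unnecessary when $m=d$ and the kernel is Matérn. In general, a large finite initial design can replace them in the cost bound, at the price of a factor $1+\delta$ and a failure probability $\delta$. By contrast, for $m<d$ and Matérn kernels, the root finding lower confidence bound with the same space-filling sequence has polynomial cost.

## 1 Introduction

Stochastic simulators are usually calibrated by minimizing a squared discrepancy between simulated and observed outputs. Jeon and Shashaani [1] propose to keep the sign of the discrepancy, fit a stochastic kriging metamodel [2] to it, and search for a root with modified acquisition functions. Their experiments favor this approach. Their theory concerns the distance between the root and the least-squares solution, and the behavior of the acquisition functions when no root exists. It leaves open whether the search converges, and how quickly.

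We answer these questions for their EI rule, under the Gaussian field model on which the rule is based. The rule is nonparametric and searches globally. Yet, with very little added exploration, it is asymptotically as accurate as optimally tuned stochastic approximation.

### 1.1 Problem Statement

Let $f:\Theta\to\mathbb R^m$ be the mean signed discrepancy. The case $m=1$ is the problem of [1], where $f$ is written $\tilde f$. Larger $m$ allows several signed summaries of the residual vector. We write $|\cdot|$ for the Euclidean norm and $\nabla$ for the Jacobian. The following assumption holds throughout.

**Assumption 1 (Stochastic Kriging Model).**

(a) $\Theta\subset\mathbb R^d$ is a compact box with nonempty interior, and $1\le m\le d$.

(b) The components of $f$ are independent centered Gaussian fields with the same known unit-variance kernel $k$. The kernel is squared exponential, or Matérn with smoothness $\nu>2$.

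(c) Evaluation $t$ returns $y_t=f(\theta_t)+\lambda(\theta_t)^{1/2}\xi_t$. The $\xi_t$ are i.i.d. $\mathcal N(0,\mathrm{Id})$ and independent of $f$. The function $\lambda$ is known, continuous and positive.

Let $\mathcal F_n$ be generated by the first $n$ observations and any independent randomization, and let $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. A *sequential design* is any sequence in which $\theta_{n+1}$ is $\mathcal F_n$-measurable. Its *cost* is
$$\mathcal C_n=\sum_{t\le n}|f(\theta_t)|^2 .$$
Let $\mathcal E$ be the event that $f$ has a root in $\Theta$. It has positive probability, because the prior has full support and a regular interior root persists under small perturbations.

### 1.2 Metamodeling and Root Finding

Given $\mathcal F_n$, the vector $f(\theta)$ is $\mathcal N(\mu_n(\theta),\sigma_n^2(\theta)\mathrm{Id})$. With $Z\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^m$, put
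$$\rho_n^2=|\mu_n|^2+m\sigma_n^2,\qquad a(\mu,\sigma;v)=\mathbb E\,(v-|\mu+\sigma Z|)_+ .$$
The recommended point, the threshold and the next evaluation are
$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\{\theta_1,\dots,\theta_n\}}\rho_n(\theta),\qquad v_n=|\mu_n(\hat\theta_n)|,\qquad \theta_{n+1}\in\operatorname*{arg\,max}_{\theta\in\Theta}a(\mu_n(\theta),\sigma_n(\theta);v_n). \tag{1}$$
Ties are broken measurably. For $m=1$, this is the acquisition function and incumbent of [1, Sections 4.1 and 5.3], maximized over all of $\Theta$.

The closest classical results come from stochastic approximation [3]. Lai and Robbins [4, 5] obtained efficient root estimates together with logarithmic cost, and showed that the slope can be learned from the fluctuations of the iterates. They also showed that naive iterated least squares can fail [6]. Efficient multivariate procedures are due to Wei [7] and to Polyak and Juditsky [8]. Yu, Banerjee and Ritov [9] give an efficient univariate bisection-type method. These procedures rely on a sign or stability condition that directs the search toward the root. No such condition is available under Assumption 1.

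Rule (1) is also related to EI for composite objectives [10, 11], whose consistency without noise is proved in [10]. Regret bounds for noisy kriging optimization, including recent ones for EI [12], are usually expressed through the maximum information gain [13], which depends on $d$ and on the kernel. For optimization, Bayesian regret is of order at least $\sqrt n$ even when $d=1$ [14]. We know of no earlier convergence rate for (1) with noisy observations. Our use of the limiting posterior follows Bect, Bachoc and Ginsbourger [15].

### 1.3 Contributions and Paper Organization

Section 2 proves lower bounds for every sequential design. Section 3 states conditions under which rule (1) attains them, and also treats the rootless scenario. Section 4 gives the mechanism, which is that EI concentrates its effort at one point of the root set. Section 5 shows that the lower confidence bound can be polynomially worse. Section 6 lists the limitations. The longer proofs are in the appendices.

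### List of Notations

| Symbol | Meaning |
|---|---|
| $\lambda_t,\ \bar\lambda$ | $\lambda(\theta_t)$ and $\max_\Theta\lambda$ |
| $I_n=1+\sum_{t\le n}1/\lambda_t$ | total precision |
| $z_n=\mu_n/\sigma_n$ | standardized predictive mean |
| $\hat\rho_n=\rho_n(\hat\theta_n)$ | posterior root mean square discrepancy at $\hat\theta_n$ |
| $\varsigma_n=\min\{\sigma_n(\theta):\mu_n(\theta)=0\}$ | least uncertainty at a predicted root |
| $F(\theta)$ | span of the coordinate directions in which $\theta$ is not at a bound |

## 2 Accuracy Limits for Every Sequential Design

We first recall standard formulas. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and set
$$T_n=\Big(\mathrm{Id}+\sum_{t\le n}\lambda_t^{-1}k(\theta_t,\cdot)\otimes k(\theta_t,\cdot)\Big)^{-1},\qquad \psi_n(\theta)=T_n^{1/2}k(\theta,\cdot).$$
The posterior covariance of each component of $f$ is $k_n(\theta,\theta')=\langle\psi_n(\theta),\psi_n(\theta')\rangle$. Thus $\sigma_n=\|\psi_n\|$, and $\|\nabla\psi_n(\theta)u\|$ is the posterior standard deviation of a derivative in direction $u$. The contractions $T_n$ decrease strongly to a limit $T_\infty$. Since $\theta\mapsto k(\theta,\cdot)$ is $C^2$, it follows that $\psi_n\to\psi_\infty$ in $C^2(\Theta;\mathcal H)$.

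With $\|g\|_n^2=\langle g,T_n^{-1}g\rangle=\|g\|^2+\sum_{t\le n}g(\theta_t)^2/\lambda_t$, we have
$$\sigma_n^2(\theta)=\sup_{g\ne0}\frac{g(\theta)^2}{\|g\|_n^2}\ \ge\ \frac1{I_n}, \tag{2}$$
where the inequality follows from $g=k(\theta,\cdot)$.

Let $\zeta_{n+1}$ be the standardized innovation of $y_{n+1}$. It is $\mathcal N(0,\mathrm{Id})$ and independent of $\mathcal F_n$. The posterior update is
$$\mu_{n+1}(\theta)=\mu_n(\theta)+\sigma_n(\theta)\gamma_n(\theta)\zeta_{n+1},\qquad \sigma_{n+1}^2(\theta)=\sigma_n^2(\theta)\big(1-\gamma_n(\theta)^2\big), \tag{3}$$
where
$$\gamma_n(\theta)=\frac{k_n(\theta,\theta_{n+1})}{\sigma_n(\theta)\,(\sigma_n^2(\theta_{n+1})+\lambda_{n+1})^{1/2}},\qquad |\gamma_n(\theta)|\le\gamma_n:=\gamma_n(\theta_{n+1}).$$

**Lemma 1 (Limiting Posterior).** For every sequential design, the following hold almost surely.

(a) $\gamma_n(1+|\zeta_{n+1}|)\to0$, and $\sigma_\infty$ vanishes at every limit point of $(\theta_n)$.

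(b) $\mu_n\to\mu_\infty$ in $C^2$. Moreover, $\mu_\infty(\theta)=f(\theta)$ whenever $\sigma_\infty(\theta)=0$, and $\nabla\mu_\infty(\theta)u=\nabla f(\theta)u$ whenever $\nabla\psi_\infty(\theta)u=0$.

(c) At every root $\theta^*$, the Jacobian $\nabla f(\theta^*)$ maps $F(\theta^*)$ onto $\mathbb R^m$.

**Lemma 2 (Law of Large Numbers for the Cost).** Fix a sequential design, a vector $b\in\mathbb R^m$, and $\mathcal F_{t-1}$-measurable indicators $J_t$. Let
$$V_n=\sum_{t\le n}J_t\,\mathbb E_{t-1}(b\cdot f(\theta_t))^2 .$$
Then $\sum_{t\le n}J_t(b\cdot f(\theta_t))^2\sim V_n$ almost surely on $\{V_\infty=\infty\}$.

See Appendices A and B for the proofs. Applying Lemma 2 to the coordinate vectors and using (2), we obtain, for every design,
$$\mathcal C_n\sim\sum_{t\le n}\rho_{t-1}^2(\theta_t)\quad\text{almost surely.} \tag{4}$$

**Theorem 3 (Lower Bounds).** Every sequential design satisfies
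$$\liminf_n\frac{\mathcal C_n}{\log n}\ge m\liminf_n\frac n{I_n}\quad\text{almost surely.}$$
For all $\mathcal F_n$-measurable estimates $\tilde\theta_n\in\Theta$ and all $r>0$,
$$\limsup_n\ \mathbb P\big(I_n^{1/2}|f(\tilde\theta_n)|\le r\mid\mathcal E\big)\le\mathbb P(|Z|\le r).$$

*Proof.* The first claim follows from (2) and (4).

Anderson's inequality states that $\mathbb P(|\mu+\sigma Z|\le r)$ is largest at $\mu=0$. By (2), the probability of $\{I_n^{1/2}|f(\tilde\theta_n)|\le r\}$ given $\mathcal F_n$ is therefore at most $\mathbb P(|Z|\le r)$. Off $\mathcal E$, Lemma 1(b) gives $\min\rho_\infty>0$. The predictive densities are then eventually bounded near zero, so this conditional probability tends to $0$. By the reverse Fatou lemma, the unconditional probability has limit superior at most $\mathbb P(\mathcal E)\mathbb P(|Z|\le r)$. ∎

## 3 Calibration with Root Finding Expected Improvement

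An *EI design* starts from a finite nonempty initial design and then follows (1), except at prescribed *exploration times*, when it evaluates prescribed points. Either there are no exploration times, or they form a sequence $(t_j)$ with $t_{j+1}/t_j\to\infty$. A step that follows (1) is an *EI step*.

**Proposition 4 (Global Convergence With or Without a Root).** For every EI design, $|f(\hat\theta_n)|\to\min_\Theta|f|$ almost surely. Moreover, $\mathcal E=\{\hat\rho_n\to0\}$ up to a null set.

For the proof, see Appendix C. The sharp limits use one more condition.

**Assumption 2 (Exploration).** One of the following holds.

(a) The points evaluated at the exploration times are dense in $\Theta$. The times may grow arbitrarily fast.

(b) There are no exploration times, $m=d$, and the kernel is Matérn.

**Theorem 5 (Efficiency and Logarithmic Cost).** Under Assumptions 1 and 2, an EI design has the following properties.

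(a) Almost surely on $\mathcal E$, there is a root $\theta_\infty$ such that $|\hat\theta_n-\theta_\infty|\le n^{-1/2+o(1)}$. The points chosen at EI steps obey the same bound, and $n/I_n\to\lambda(\theta_\infty)$.

(b) Almost surely on $\mathcal E$,
$$\frac{\mathcal C_n}{\log n}\to m\,\lambda(\theta_\infty).$$

(c) Under $\mathbb P(\,\cdot\mid\mathcal E)$,
$$\sqrt{\frac n{\lambda(\theta_\infty)}}\;f(\hat\theta_n)\ \Rightarrow\ \mathcal N(0,\mathrm{Id}).$$

Thus both bounds of Theorem 3 are attained. When $\lambda$ is constant, no sequential design has a better constant in (b) or (c). By (a) and Taylor's theorem, $f(\hat\theta_n)$ may be replaced in (c) by $\nabla f(\theta_\infty)(\hat\theta_n-\theta_\infty)$. For $m=d$, this is the classical efficient limit of stochastic approximation.

The rule without exploration times comes close to the optimal cost in every dimension.

**Theorem 6 (Finite Initial Design).** Under Assumption 1, fix a dense sequence in $\Theta$ and $\delta>0$. Run (1) without exploration times, starting from the first $n_0$ terms of that sequence. If $n_0$ is large enough, then with probability at least $1-\delta$, either $f$ has no root, or $\hat\theta_n$ converges to a root $\theta_\infty$ and
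$$\limsup_n\frac{\mathcal C_n}{\log n}\le(1+\delta)\,m\,\lambda(\theta_\infty).$$

Both theorems are proved in Appendix G from the results of the next section.

## 4 Concentration of the Sampling Effort

Repeated sampling at one point raises the precision there by $1/\lambda$ per step. The predicted root moves after each observation, but following it loses little precision if the slope is well known. We measure the remaining uncertainty about the slope as follows.

**Definition 1 (Slope Uncertainty).** Let $\mathcal S=\{\theta:\rho_\infty(\theta)=0\}$. With $\inf\emptyset=\infty$, define
$$s_\infty=\sup_{\theta^*\in\mathcal S}\ \inf\big\{\|\nabla\psi_\infty(\theta^*)B\|:\ B:\mathbb R^m\to F(\theta^*)\text{ linear},\ \nabla\mu_\infty(\theta^*)B=\mathrm{Id}\big\}.$$

For an EI design on $\mathcal E$, the set $\mathcal S$ is nonempty and consists of roots.

**Proposition 7 (Learning the Slope).** Under Assumption 2, $s_\infty=0$ almost surely on $\mathcal E$. In the setting of Theorem 6, for every $s>0$, we have $s_\infty<s$ on $\mathcal E$ outside an event whose probability tends to $0$ as $n_0\to\infty$.

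For the proof, see Appendix D.

Now fix a small $s>0$. The symbol $\varepsilon$ denotes a deterministic positive quantity that depends only on $s$ and $m$, tends to $0$ with $s$, and may change from line to line. Call $\theta$ *central* at time $n$ if
$$|z_n(\theta)|\le\varepsilon\quad\text{and}\quad|\sigma_n(\theta)/\varsigma_n-1|\le\varepsilon .$$

**Lemma 8 (Location of the Selected Points).** For an EI design, the following hold almost surely on $\mathcal E\cap\{s_\infty<s\}$.

(a) For large $n$, the mean $\mu_n$ has a zero, and
$$\varsigma_n\le\sigma_n(\theta)+2s|\mu_n(\theta)|\qquad\text{for all }\theta\in\Theta. \tag{5}$$
Moreover, $\varsigma_n\to0$ and $\varsigma_{n+1}/\varsigma_n\to1$.

(b) For large $n$, the point $\hat\theta_n$ is central at time $n$. So is $\theta_{n+1}$ if it is chosen by (1).

For the proof, see Appendix E.

It remains to show that $\varsigma_n^2$ is as small as (2) permits. There are two obstacles. When $m<d$, the roots form a manifold, and a rule that merely selects central points could spread its effort along it. Also, the threshold $v_n$ jumps, so successive steps optimize different criteria.

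We embed these criteria in a one-parameter family and average their optimal values. If all the optimizers gain almost as much from the new observation as the sampled point does, the average improves at the full rate. Otherwise, the random observation separates the competing candidates, and this produces the improvement instead.

**Proposition 9 (Decrease of the Potential).** For each $\eta\in(0,1/20)$ there is an adapted sequence $(P_n)$ with the following properties. If $s$ is small enough, then almost surely on $\mathcal E\cap\{s_\infty<s\}$, an EI design satisfies $|P_n-\log\varsigma_n^2|\le\varepsilon$ for large $n$. At all sufficiently late EI steps it also satisfies
$$\mathbb E_n(P_{n+1}-P_n)\le-(1-3\eta)\gamma_n^2,\qquad \mathbb E_n(P_{n+1}-P_n)^2\le\varepsilon\gamma_n^2. \tag{6}$$

For the proof, see Appendix F.

## 5 Calibration with Root Finding Lower Confidence Bound

The root finding lower confidence bound of [1] minimizes $|\mu_n|-\kappa\sigma_n$. It is also known as the straddle rule [16]. Among predicted roots it prefers the most uncertain, whereas EI prefers the least uncertain.

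**Theorem 10 (Polynomial Cost).** Let Assumptions 1 and 2(a) hold, with $m<d$ and a Matérn kernel. Replace the EI steps by minimization of $|\mu_n|-\kappa_n\sigma_n$, for any $\kappa_n>0$. Then, almost surely on $\mathcal E$,
$$\liminf_n\ n^{-(d-m)/(2\nu+d-m)}\,\mathcal C_n>0 .$$

*Proof.* By Lemma 1, $\mu_n\to f$ in $C^2$. At a root $\theta^*$, choose $m$ coordinate directions in $F(\theta^*)$ on which $\nabla f(\theta^*)$ is invertible. The implicit function theorem gives a fixed nondegenerate box in the other $d-m$ coordinates such that, for large $n$, each of its points is the projection of a zero of $\mu_n$.

For small $h$, there are thus at least $ch^{-(d-m)}$ disjoint balls of radius $h$ centered at zeros of $\mu_n$. One of them, with center $\theta'$, contains at most $Cnh^{d-m}$ design points. The space $\mathcal H$ is the Sobolev space of order $\nu+d/2$. A rescaled bump $g$ on this ball with $g(\theta')=1$ therefore has $\|g\|_n^2\le C(h^{-2\nu}+nh^{d-m})$.

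Taking $h=n^{-1/(2\nu+d-m)}$ in (2) gives $\sigma_n^2(\theta')\ge cn^{-2\nu/(2\nu+d-m)}$. Since $\mu_n(\theta')=0$, the selected point has $\sigma_n(\theta_{n+1})\ge\sigma_n(\theta')$. The claim follows from (4). ∎

## 6 Conclusion

Under the Gaussian field model and Assumption 2, root finding EI attains the optimal cost and accuracy constants at the noise level of the root it finds. It also reduces its own search space to a ball of radius $n^{-1/2+o(1)}$.

The results have several limitations. First, they hold for almost every realization of the field, with a known kernel, known noise variance and exact maximization of the acquisition function. Second, they are asymptotic, and the time needed to reach the limiting regime may grow with $d$. Third, without exploration times we prove the exact constants only under Assumption 2(b); otherwise we have only Theorem 6. Fourth, we do not claim that EI selects the least noisy root, and we have not analyzed probability of improvement or the explicit search space reduction of [1]. Lastly, the gap between a root and the least-squares solution, studied in [1], is unaffected.

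## A Proof of Lemma 1

(a) Partition $\Theta$ into $O(\delta^{-d})$ cells of diameter at most $\delta$. Suppose the cell of $\theta$ contains $j$ of the first $n$ design points. Predicting by the average of their observations shows that $\sigma_n^2(\theta)\le C\delta^2+\bar\lambda/j$. Hence at most $O(\delta^{-d-2})$ steps have $\gamma_n>C'\delta$, and $\sum_n\gamma_n^{d+3}$ is bounded by a deterministic constant. Therefore
$$\mathbb E\sum_n\big(\gamma_n(1+|\zeta_{n+1}|)\big)^{d+3}<\infty,$$
which proves the first claim. The second follows because $\sigma_n(\theta_{n+1})\to0$ and $\sigma_n\to\sigma_\infty$ uniformly.

(b) The field $f$ is an integrable Gaussian element of $C^2(\Theta;\mathbb R^m)$. The closed martingale $\mu_n=\mathbb E_nf$ thus converges in that space, almost surely and in $L^1$. Passing to the limit in conditional characteristic functions shows that, given $\mathcal F_\infty$, the components of $f-\mu_\infty$ are centered Gaussian with covariance $k_\infty$.

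Under this conditional law, the sets $\{\theta:\sigma_\infty(\theta)=0\}$ and $\{(\theta,u):\nabla\psi_\infty(\theta)u=0\}$ are fixed. The stated identities hold almost surely on countable dense subsets of these sets, and extend by continuity.

(c) We use Bulinskaya's lemma [17, Proposition 6.11]. It states that a $C^1$ random field with values in $\mathbb R^q$ and uniformly bounded one-point densities almost surely has no zero on a set of Hausdorff dimension at most $q-1$.

Take a closed $j$-dimensional face of $\Theta$ with direction space $F$, where $0\le j\le d$. Apply the lemma to
$$(\theta,b)\mapsto\big(f(\theta),\,b^\top\nabla f(\theta)|_F\big)\in\mathbb R^{m+j}$$
on the product of the face and the unit sphere of $\mathbb R^m$. This set has dimension $j+m-1$. By stationarity, the field has a fixed nondegenerate Gaussian law on it. There are finitely many faces, so (c) follows. ∎

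## B Proof of the Law of Large Numbers for the Cost

Take $|b|=1$. For $R\ge1$, set
$$Y_t=J_t1\{V_t\le R\}\,b\cdot f(\theta_t),\qquad q_t^2=\mathbb E_{t-1}Y_t^2,\qquad U_t=Y_t^2-q_t^2 .$$
The indicator is $\mathcal F_{t-1}$-measurable, and $\sum_tq_t^2\le R$. Conditional normality and $\sigma_{t-1}\le1$ give $\mathbb E_{t-1}U_t^2\le4q_t^2$.

For $t<u$, let $c_{tu}$ be the covariance of $Y_t$ and $Y_u$ given $\mathcal F_{u-1}$. The two variables are conditionally jointly Gaussian, so
$$\mathbb E_{u-1}U_tU_u=2c_{tu}^2+4c_{tu}(\mathbb E_{u-1}Y_t)(\mathbb E_{u-1}Y_u).$$
The identity $\|k_n(\theta,\cdot)\|_n^2=\sigma_n^2(\theta)$ yields $\sum_{t<u}c_{tu}^2\le\bar\lambda q_u^2$. Put $G_n=\mathbb E_n\sum_{t\ge1}Y_t^2$. By the Cauchy–Schwarz inequality,
$$\sum_{t<u}\mathbb E_{u-1}U_tU_u\le q_u^2\big(2\bar\lambda+4\bar\lambda^{1/2}G_{u-1}^{1/2}\big).$$
The nonnegative martingale $G_n$ has mean at most $R$, so Doob's inequality gives $\mathbb E\sup_nG_n^{1/2}\le2R^{1/2}$. By Fatou's lemma, $\mathbb E(\sum_tU_t)^2\le CR^{3/2}$.

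Chebyshev's inequality and the Borel–Cantelli lemma now give $\sum_tU_t=o(R)$ almost surely along $R=j^4$. The increments of $V_n$ are almost surely bounded by Lemma 1(b), so $\sum_tq_t^2=R-O(1)$ on $\{V_\infty=\infty\}$. Both sums in the lemma are monotone in $n$, and $(j+1)^4/j^4\to1$. The claim follows. ∎

## C Proof of Global Convergence

Induction using (3) shows that $\mu_n(\theta_t)\ne0$ almost surely for all $t\le n$. Hence $v_n>0$. If $\varphi_{\mu,\sigma}$ denotes the $\mathcal N(\mu,\sigma^2\mathrm{Id})$ density, then
$$a(\mu,\sigma;v)=v^{m+1}\int_{|y|\le1}(1-|y|)\,\varphi_{\mu,\sigma}(vy)\,dy. \tag{7}$$
Write $\mathrm{EI}_n(\theta)=a(\mu_n(\theta),\sigma_n(\theta);v_n)$.

By uniform convergence, $\hat\rho_n\to\hat\rho:=\inf_t\rho_\infty(\theta_t)$. If $\hat\rho=0$, every limit point of $\hat\theta_n$ is a root by Lemma 1(b), and $|f(\hat\theta_n)|\to0$.

Suppose that $\hat\rho>0$. Choose a subsequence of EI steps along which $\theta_{n+1}\to\theta'$, $\hat\theta_n\to\hat\theta$ and $v_n\to v$. Then $\sigma_\infty(\theta')=0$ and $|\mu_\infty(\theta')|\ge\hat\rho\ge v$.

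If $v=0$, then $\sigma_\infty(\hat\theta)>0$. By (7), the ratio $\mathrm{EI}_n/v_n^{m+1}$ has a positive limit at $\hat\theta_n$ and tends to $0$ at $\theta_{n+1}$. This contradicts (1), so $v>0$.

Along the subsequence, $\max\mathrm{EI}_n\to(v-|\mu_\infty(\theta')|)_+=0$. Hence $a(\mu_\infty,\sigma_\infty;v)\equiv0$, which forces $\sigma_\infty\equiv0$ and $|\mu_\infty|\ge v$ everywhere. It follows that $\mu_\infty=f$ and $v=\hat\rho$. Therefore $|f(\hat\theta_n)|\to\hat\rho=\min|f|>0$. ∎

## D Proof of Slope Learning

**Dense exploration.** Under Assumption 2(a), Lemma 1 gives $\psi_\infty\equiv0$ and $\mu_\infty=f$. Lemma 1(c) then gives $s_\infty=0$.

**Finite initial design.** Apply Lemma 1 and its proof to the fixed dense sequence. As $n_0\to\infty$, this gives $\sup\|\nabla\psi_{n_0}\|\to0$ and $\mathbb E\|\mu_{n_0}-f\|_{C^1}\to0$. For the design that follows (1) after time $n_0$, we have
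$$\|\nabla\psi_\infty\|\le\|\nabla\psi_{n_0}\|,\qquad \mathbb E\|\mu_\infty-f\|_{C^1}\le2\,\mathbb E\|\mu_{n_0}-f\|_{C^1}.$$
Let $\chi$ be the infimum, over all roots $\theta^*$, of the $m$-th singular value of $\nabla f(\theta^*)|_{F(\theta^*)}$. It is positive by Lemma 1(c) and compactness of the root set in each closed face. If $\sup\|\nabla\mu_\infty-\nabla f\|\le\chi/2$, then $s_\infty\le2\sup\|\nabla\psi_{n_0}\|/\chi$. This proves the claim.

**No exploration, with $m=d$.** We work on $\mathcal E$, where $v_n\le\hat\rho_n\to0$. Constants may depend on the sample path. If $\sigma_\infty\equiv0$, the first case applies, so assume otherwise.

At a point where $\sigma_\infty>0$, the ratio $\mathrm{EI}_n/v_n^{m+1}$ has a positive limit. By (7) and Lemma 1(a), every limit point of the design therefore lies in $\mathcal S$. Conversely, a bump function in (2) shows that $\sigma_\infty>0$ at every other point. So $\mathcal S$ is the set of limit points of the design. By Lemma 1(c), it is finite and lies in the interior of $\Theta$, and $\nabla f$ is invertible on it. By Lemma 1(b), it suffices to prove that $\nabla\psi_\infty=0$ on $\mathcal S$.

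*Step 1: for large $n$, $\max\mathrm{EI}_n\ge c\,v_n^{m+1}/\hat\rho_n^m$.* The distance from $\hat\theta_n$ to $\mathcal S$ tends to $0$. Let $\theta^*$ be the nearest point of $\mathcal S$.

- If $\nabla\psi_\infty(\theta^*)=0$, then $\nabla\mu_\infty(\theta^*)$ is invertible. So $\mu_n$ has a zero $\theta'$ within $Cv_n$ of $\hat\theta_n$, and $\sigma_n(\theta')\le C\hat\rho_n$.
- Otherwise, choose $u$ with $\nabla\psi_\infty(\theta^*)u\ne0$, and put $\theta'=\hat\theta_n+K\hat\rho_nu$ for a large constant $K$. Then $\hat\rho_n\le\sigma_n(\theta')\le C\hat\rho_n$ and $|\mu_n(\theta')|\le C\hat\rho_n$.

In both cases (7) gives the bound at $\theta'$. In the first case we also use that $a(0,\sigma;v)$ decreases in $\sigma$.

*Step 2: there is a rational $\beta\in(0,1)$ such that, for large $n$,*
$$\sigma_n(\theta_{n+1})\ge\beta\rho_n(\theta_{n+1})\qquad\text{or}\qquad\rho_n^2(\theta_{n+1})\le(1-\beta)\hat\rho_n^2 .$$
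Otherwise, along a subsequence, the values $\mu,\sigma$ at $\theta_{n+1}$ satisfy $\sigma/|\mu|\to0$ and $\liminf|\mu|/\hat\rho_n\ge1$.

- If $v_n\le|\mu|/2$, then (7) gives $\mathrm{EI}_n(\theta_{n+1})\le Cv_n^{m+1}\sigma^{-m}e^{-|\mu|^2/(8\sigma^2)}=o(v_n^{m+1}/\hat\rho_n^m)$.
- If $v_n>|\mu|/2$, then $v_n$, $|\mu|$ and $\hat\rho_n$ are comparable, and $\mathrm{EI}_n(\theta_{n+1})\le(v_n-|\mu|)_++\sqrt m\,\sigma=o(\hat\rho_n)$.

Both cases contradict Step 1.

*Step 3: the second alternative is rare.* Fix $\theta^*\in\mathcal S$. Choose an open ball $U\ni\theta^*$, with rational center and radius, whose closed double contains no other point of $\mathcal S$. There are countably many pairs $(U,\beta)$, so we may treat this pair as deterministic. Let $N_n$ count the visits to $U$ up to time $n$. After the first visit, set
$$Q_n=\min\{\rho_n^2(\theta_t):t\le n,\ \theta_t\in U\}.$$
Call a visit $\theta_{n+1}\in U$ a *drop* if $\rho_n^2(\theta_{n+1})\le(1-\beta)Q_n$, and let $N_n^\downarrow$ count the drops.

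Since $\rho_n^2(\theta)=\mathbb E_n|f(\theta)|^2$ is a martingale, $Q_n(1-\beta)^{-N_n^\downarrow}$ is a nonnegative supermartingale. It is therefore almost surely bounded. A bump equal to $1$ on $U$ and supported in its double shows, through (2), that $\sigma_n^2\ge c/N_n$ on $U$. Hence $N_n^\downarrow=O(\log N_n)$.

Let $J_t=1\{\theta_t\in U,\ \sigma_{t-1}(\theta_t)\ge\beta\rho_{t-1}(\theta_t)\}$. By Step 2, every late visit with $J_t=0$ is a drop. The variance at the $j$-th visit is at least $c/j$, so
$$H_n:=\sum_{t\le n}J_t\sigma_{t-1}^2(\theta_t)\to\infty .$$

*Step 4: conclusion.* By Lemma 2, the quadratic forms $b\mapsto H_n^{-1}\sum_{t\le n}J_t(b\cdot f(\theta_t))^2$ are uniformly bounded. Their limit inferior is at least $|b|^2$ for every rational $b$, and hence for every $b$.

Suppose that $\nabla\psi_\infty(\theta^*)u\ne0$, and put $g=T_\infty^{1/2}\nabla\psi_\infty(\theta^*)u$. Then $\nabla g(\theta^*)u=\|\nabla\psi_\infty(\theta^*)u\|^2>0$. Since $T_\infty\le T_n$, we have $\sup_n\|g\|_n<\infty$. Thus $\sum_tg(\theta_t)^2<\infty$ and $g(\theta^*)=0$.

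As $\nabla f(\theta^*)$ is invertible, there is $b\ne0$ such that $g(\theta)=b\cdot f(\theta)+o(|f(\theta)|)$ as $\theta\to\theta^*$. The visits to $U$ converge to $\theta^*$, so $\sum_tJ_tg(\theta_t)^2=\infty$. This is a contradiction. ∎

## E Proof of Lemma 8

We first claim that there are $\delta,K>0$, depending on the path, with the following property. For large $n$, every $\theta$ with $\rho_n(\theta)\le\delta$ admits a matrix $B$ such that $\|B\|\le K$, $\nabla\mu_n(\theta)B=\mathrm{Id}$ and, for all $|b|\le2\delta$,
$$\theta+Bb\in\Theta,\qquad\|\nabla\psi_n(\theta+Bb)B\|\le s,\qquad\|\nabla\mu_n(\theta+Bb)B-\mathrm{Id}\|\le\tfrac12 . \tag{8}$$
If not, take counterexamples $\theta^{(j)}$ with $\delta=1/j$, $K=j$ and $n_j\to\infty$. Along a subsequence they converge to some $\theta^*\in\mathcal S$. Choose $B$ at $\theta^*$ as in Definition 1, with $\|\nabla\psi_\infty(\theta^*)B\|<s$. The matrices $B(\nabla\mu_{n_j}(\theta^{(j)})B)^{-1}$ converge to $B$ and move only coordinates that are away from their bounds. They have the required properties for large $j$, a contradiction.

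(a) For such a $\theta$, the map $b\mapsto b-\mu_n(\theta+Bb)$ is a contraction of the ball of radius $2|\mu_n(\theta)|$ into itself. Its fixed point gives a zero of $\mu_n$, and (8) gives (5) at $\theta$. Taking $\theta=\hat\theta_n$ shows that $\varsigma_n\to0$. So (5) also holds for large $n$ where $\rho_n>\delta$.

By (3) and Lemma 1(a), one update changes $\mu_n(\theta)$ and $\sigma_n(\theta)$ by $o(\sigma_n(\theta))$, uniformly in $\theta$. Apply (5) at time $n+1$ to a point attaining $\varsigma_n$, and at time $n$ to a point attaining $\varsigma_{n+1}$. This gives $\varsigma_{n+1}/\varsigma_n\to1$.

(b) We need a deterministic fact. For every $r>0$ and all small enough $s$,
$$a(\mu,\sigma;v)<a(0,\sigma+2s|\mu|;v)\qquad\text{whenever }v,\sigma>0\text{ and }|\mu|\ge r\sigma. \tag{9}$$
Suppose that this fails along $s_j\to0$. After scaling and rotation, $\mu$ is a fixed unit vector. We may assume that $\sigma_j\to\sigma\in[0,1/r]$ and $v_j\to v\in[0,\infty]$.

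- If $v>0$, the limit gives $\mathbb E\min(v,|\mu+\sigma Z|)\le\mathbb E\min(v,\sigma|Z|)$. This is false for $\sigma=0$. For $\sigma>0$, it contradicts the strict decrease of Gaussian ball probabilities under a shift.
- If $v=0<\sigma$, then (7) gives $\varphi_{\mu,\sigma}(0)\ge\varphi_{0,\sigma}(0)$, which is false.
- If $v=\sigma=0$, then $a(\mu,\sigma_j;v_j)/v_j^{m+1}\to0$. However, eventually $a(0,\sigma_j+2s_j;v_j)\ge a(0,1;v_j)\ge cv_j^{m+1}$.

This proves (9).

At an EI step, let $\mu,\sigma$ be the values at $\theta_{n+1}$. Anderson's inequality, (1) and (5) give
$$a(0,\sigma;v_n)\ge a(\mu,\sigma;v_n)\ge a(0,\varsigma_n;v_n)\ge a(0,\sigma+2s|\mu|;v_n). \tag{10}$$
Hence $\sigma\le\varsigma_n$, and $|\mu|\le\varepsilon\sigma$ by (9). Together with (5), this shows that $\theta_{n+1}$ is central.

For large $n$, one of $\theta_{n-1},\theta_n$ was chosen by (1). The bound on a single update then gives
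$$v_n^2+m\sigma_n^2(\hat\theta_n)=\hat\rho_n^2\le(1+\varepsilon)m\varsigma_n^2 .$$
By (5), $\sigma_n(\hat\theta_n)\ge(1-\varepsilon)\varsigma_n$. Hence $v_n\le\varepsilon\varsigma_n$, and $\hat\theta_n$ is central. ∎

## F Proof of the Decrease of the Potential

In this appendix, $c$ and $C$ depend only on $m$. We fix $\eta$, then take $s$ small, then fix a sample path and take $n$ large. By (3), the conditional expectations below are explicit integrals over $\zeta=\zeta_{n+1}$, so they can be estimated path by path. We write $\gamma=\gamma_n$, and subscripts on $A$ and $\ell$ denote partial derivatives.

*Step 1: a scale-free family of criteria.* By (7),
$$a(\mu,\sigma;v)=(2\pi)^{-m/2}v^{m+1}\sigma^{-m}A\big(|\mu|^2/\sigma^2,\ v^2/\sigma^2\big),$$
where
$$A(p,w)=\int_{|y|\le1}(1-|y|)\,e^{-p/2-w|y|^2/2}\cosh(\sqrt{pw}\,y_1)\,dy .$$
The function $A$ is entire in $(p,w)$, so negative $w$ is allowed. Near the origin, define an analytic function $\ell(p,w)$ implicitly by
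$$\tfrac m2\,\ell+\log A(p,we^{\ell})=\log A(0,w). \tag{11}$$
The left side is strictly increasing in $\ell$ there. Clearly $\ell(0,w)=0$ and $\ell(p,0)=p/m$.

At $\mu=0$, the heat equation $\partial a/\partial(\sigma^2)=\frac12\Delta_\mu a$ reads $mA_p=-(\frac m2A+wA_w)$. Differentiating (11) then gives $\ell_p(0,w)=1/m$, first for $w>0$ and, by analyticity, for all small $w$.

Let $\tau>0$ be the mean of $y_1^2$ under the density proportional to $(1-|y|)_+$. Then $(A_w/A)(p,0)=\tau(p-m)/2$, and (11) gives
$$\ell_w(p,0)=\tau\big(e^{p/m}(1-p/m)-1\big)=-\frac{\tau p^2}{2m^2}+O(p^3).$$
It follows that $\ell=p/m-p^2w\,b(p,w)$, with $b$ analytic and $b(0,0)>0$.

Choose $p_0,w_0>0$ small. Extend $\ell$ to all $p\ge0$ by multiplying $b$ by a smooth cutoff that equals $1$ on $[0,p_0]$ and $0$ beyond $2p_0$. For $|w|\le w_0$, we then have
$$\ell(p,w)\ge\frac p{2m}\quad(p\ge0),\qquad cp\le-\ell_{pw}(p,w)\le Cp\quad(0\le p\le p_0). \tag{12}$$
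Also, $z\mapsto\ell(|z|^2,w)$ has uniformly bounded second derivatives. Define
$$L_n(\theta;w)=\log\sigma_n^2(\theta)+\ell(|z_n(\theta)|^2,w),\qquad W_n(w)=\min_{\theta\in\Theta}L_n(\theta;w),$$
$$P_n=\frac1{(1+\eta)w_0}\int_{-w_0}^{\eta w_0}W_n(w)\,dw .$$

*Step 2: the minimizers.* Clearly $W_n\le\log\varsigma_n^2$. With $z=z_n(\theta)$, inequalities (5) and (12) give
$$L_n(\theta;w)\ge\log\varsigma_n^2-4s|z|+\frac{|z|^2}{2m}\ge\log\varsigma_n^2+\frac{|z|^2}{4m}-\varepsilon . \tag{13}$$
So $|W_n-\log\varsigma_n^2|\le\varepsilon$, which proves the first assertion of the proposition. It also follows that every minimizer of $L_n(\cdot;w)$ is central.

At an EI step, define $\tilde\varsigma$ by $a(0,\tilde\varsigma;v_n)=\max\mathrm{EI}_n$, and put $\hat w=v_n^2/\tilde\varsigma^2$. By (10), $\sigma_n(\theta_{n+1})\le\tilde\varsigma\le\varsigma_n$. Lemma 8 then gives $0<\hat w\le\varepsilon$.

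For a central $\theta$, let $x=\log(\tilde\varsigma^2/\sigma_n^2(\theta))$. The inequality $\mathrm{EI}_n(\theta)\le\max\mathrm{EI}_n$ says that
$$\tfrac m2x+\log A(|z_n(\theta)|^2,\hat we^x)\le\log A(0,\hat w).$$
By (11), this is equivalent to $L_n(\theta;\hat w)\ge\log\tilde\varsigma^2$, and equality holds at $\theta_{n+1}$. Therefore $\theta_{n+1}$ minimizes $L_n(\cdot;\hat w)$ exactly.

*Step 3: the second moment.* Put
$$N(\theta;w)=2\gamma_n(\theta)\,\ell_p(|z_n(\theta)|^2,w)\,z_n(\theta).$$
By (3), $z_{n+1}(\theta)=(z+\gamma_n(\theta)\zeta)/(1-\gamma_n(\theta)^2)^{1/2}$. Taylor's theorem gives, for every $\theta$,
$$\big|L_{n+1}(\theta;w)-L_n(\theta;w)-N(\theta;w)\cdot\zeta\big|\le C\gamma^2(1+|z|^2+|\zeta|^2),\qquad|N(\theta;w)|\le C\gamma|z| . \tag{14}$$
Applying this at a minimizer shows that $W_{n+1}-W_n\le\varepsilon\gamma(1+|\zeta|^2)$.

For the reverse bound, (13) and (14) give
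$$L_{n+1}(\theta;w)-W_n(w)\ge\Big(\frac{|z|^2}{4m}-\varepsilon\Big)_+-C\gamma|z||\zeta|-C\gamma^2(1+|z|^2+|\zeta|^2).$$
If $|z|^2\ge8m\varepsilon$, the first term absorbs the terms containing $z$, and the right side is at least $-C\gamma^2(1+|\zeta|^2)$. Otherwise $|z|$ is small. In both cases, after enlarging $\varepsilon$, the right side is at least $-\varepsilon\gamma(1+|\zeta|^2)$. Thus $|W_{n+1}-W_n|\le\varepsilon\gamma(1+|\zeta|^2)$, which proves the second inequality in (6).

*Step 4: following the predicted root.* Let $D(w)=W_n(w)-\mathbb E_nW_{n+1}(w)$. We show that every central $\theta$ satisfies
$$D(w)\ge\gamma_n(\theta)^2-\big[L_n(\theta;w)-W_n(w)\big]-\varepsilon\gamma^2 . \tag{15}$$
Write $\sigma=\sigma_n(\theta)$ and $g=\gamma_n(\theta)$, and take $B$ from (8). For $|\zeta|\le\gamma^{-1/2}$, put $\theta'=\theta-\sigma gB\zeta\in\Theta$. Let $R$ denote any term of norm at most $\varepsilon\gamma^2(1+|\zeta|^2)$.

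The second-order Taylor remainders of $\mu_n$ and $\psi_n$ at $\theta'$ are $O(\sigma^2\gamma^2|\zeta|^2)$, with constants that depend on the path. Since $\sigma\to0$, they have the form $\sigma R$. Hence
$$\mu_n(\theta')=\mu_n(\theta)-\sigma g\zeta+\sigma R,\qquad\psi_n(\theta')=\psi_n(\theta)-\sigma g\nabla\psi_n(\theta)B\zeta+\sigma R .$$
The function $\sigma_n(\cdot)\gamma_n(\cdot)$ is the inner product of $\psi_n(\cdot)$ with a fixed vector of norm $\gamma$. So (8) gives $|\sigma_n(\theta')\gamma_n(\theta')-\sigma g|\le s\sigma\gamma^2|\zeta|$. Substituting into (3),
$$\frac{\mu_{n+1}(\theta')}\sigma=z+R,\qquad\frac{\sigma_{n+1}^2(\theta')}{\sigma^2}=1+\alpha\cdot\zeta-g^2+R,$$
where $\alpha$ does not depend on $\zeta$ and $|\alpha|\le2s\gamma$. As $|z|\le\varepsilon$, we get $z_{n+1}(\theta')=z-\frac12(\alpha\cdot\zeta)z+R$. Therefore
$$L_{n+1}(\theta';w)=L_n(\theta;w)-g^2+(\text{a linear function of }\zeta)+R .$$
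The linear term integrates to zero over the ball $|\zeta|\le\gamma^{-1/2}$. Outside the ball, take $\theta'=\theta$ and use (14); the Gaussian tail contributes $o(\gamma^2)$. This proves (15). In particular, $D\ge-\varepsilon\gamma^2$ everywhere.

*Step 5: averaging over the family.* We claim that, at an EI step,
$$\int_{-w_0}^{\hat w}D(w)\,dw\ge(1-\eta)w_0\gamma^2 . \tag{16}$$
Since $\hat w\le\eta w_0$ and $D\ge-\varepsilon\gamma^2$, this implies the first inequality in (6).

For $w\in[-w_0,\hat w]$, choose a minimizer $\theta^w$ of $L_n(\cdot;w)$, with $\theta^{\hat w}=\theta_{n+1}$. Put $p(w)=|z_n(\theta^w)|^2$ and $\hat p=p(\hat w)\le\varepsilon$. For $w<w'$,
$$\big[L_n(\theta^w;w')-W_n(w')\big]+\big[L_n(\theta^{w'};w)-W_n(w)\big]=\int_w^{w'}\!\!\int_{p(w)}^{p(w')}(-\ell_{pw}).$$
Both brackets are nonnegative. By (12), $p(\cdot)$ is therefore nondecreasing, and for all $w,w'$,
$$L_n(\theta^{w'};w)-W_n(w)\le C|w-w'|\,|p(w)^2-p(w')^2| . \tag{17}$$

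*Case 1: $\hat p\le\gamma^{4/3}$.* Use (15) with $\theta=\theta_{n+1}$. By (17), the bracket in (15) is at most $C\gamma^{8/3}$, and (16) follows.

*Case 2: $\gamma_n(\theta^w)^2\ge(1-\eta/2)\gamma^2$ for all $w\in[-w_0,\hat w]$.* Using (15) with $\theta=\theta^w$ gives (16).

*Case 3: $\hat p>\gamma^{4/3}$, and $\gamma_n(\theta^{w^*})^2<(1-\eta/2)\gamma^2$ for some $w^*$.* Put $N(w)=N(\theta^w;w)$ and $h=\gamma\hat p^{1/2}$. At central points $|m\ell_p-1|\le\varepsilon$, and $p(w^*)\le\hat p$. Hence
$$|N(\hat w)-N(w^*)|\ge|N(\hat w)|-|N(w^*)|\ge c\eta h . \tag{18}$$

Now bound $W_{n+1}(w)$ by the smaller of $L_{n+1}(\theta^w;w)$ and $L_{n+1}(\theta^{w'};w)$. For vectors $x,x'$, we have $\mathbb E\min(x\cdot\zeta,x'\cdot\zeta)=-|x-x'|/\sqrt{2\pi}$. So (14) yields
$$D(w)\ge\frac{|N(\theta^{w'};w)-N(w)|}{\sqrt{2\pi}}-\big[L_n(\theta^{w'};w)-W_n(w)\big]-C\gamma^2 .$$
By (12), $|N(\theta^{w'};w)-N(w')|\le\varepsilon h|w-w'|$. Setting $\tilde D=D+C\gamma^2\ge0$ and using (17), we obtain
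$$|N(w)-N(w')|\le C\tilde D(w)+|w-w'|\big(C|p(w)^2-p(w')^2|+\varepsilon h\big). \tag{19}$$

Partition $[-w_0,\hat w]$ into intervals of equal length $\Delta$. In each one, choose a point $u_j$ at which $\tilde D$ is at most its average over that interval. Form a chain from $w^*$ to the point $u_j$ of its own interval, then through the later points $u_j$ in order, and finally to $\hat w$.

Every link has length at most $2\Delta$ and has some $u_j$ as an endpoint. Apply (19) to each link with that endpoint as $w$, so that each $u_j$ is used at most twice. The chain has length at most $C$. By monotonicity, $p(\cdot)^2$ varies by at most $2\hat p^2$ in total along it. Summing and using (18),
$$c\eta h\le\frac C\Delta\int_{-w_0}^{\hat w}\tilde D+C\Delta\hat p^2+\varepsilon h .$$
Choose $\Delta\in[\Delta^*/2,\Delta^*]$, where $\Delta^*=\min(w_0,c'\eta h/\hat p^2)$ and $c'$ is small. The last two terms are then absorbed by the left side, and
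$$\int_{-w_0}^{\hat w}\tilde D\ \ge\ c\eta h\Delta^*\ \ge\ c\gamma^2\min\big(\eta\gamma^{-1/3},\ \eta^2/\varepsilon\big).$$
For small $s$ and large $n$, the right side exceeds any prescribed multiple of $\gamma^2$. Since $\int D\ge\int\tilde D-C\gamma^2$, this proves (16). ∎

## G Proofs of Theorems 5 and 6

Fix $\eta\in(0,1/20)$ and a small $s$, and work on $\mathcal E\cap\{s_\infty<s\}$. Let $\Gamma_n=\sum_{t<n}\gamma_t^2$ and $\Delta P_t=P_{t+1}-P_t$. There are $o(\log n)$ exploration steps up to time $n$. By Lemma 8 and Proposition 9, $|\Delta P_t|\le\varepsilon$ for all large $t$, including at exploration steps.

*Step 1: the information gain.* By (2), $\gamma_t^2\ge1-I_t/I_{t+1}$. Hence $\Gamma_n\ge\log n-O(1)$.

Let $\mathcal G_t\in\mathcal F_t$ be the event that $\theta_{t+1}$ is chosen by (1) and that (6) holds at time $t$. The martingale $\sum_{t<n}1_{\mathcal G_t}(\Delta P_t-\mathbb E_t\Delta P_t)$ has predictable quadratic variation at most $\varepsilon\Gamma_n$. It is therefore $o(\Gamma_n)$ almost surely, and
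$$P_n\le-(1-3\eta-o(1))\Gamma_n .$$
By (2), we also have $P_n\ge-\log n-O(1)$. Consequently,
$$\limsup_n\frac{\Gamma_n}{\log n}<1+4\eta,\qquad\varsigma_n^2=O(n^{-1+4\eta}). \tag{20}$$

*Step 2: localization.* Let $e_1$ be the largest eigenvalue of $\mathbf K_n=(k(\theta_i,\theta_j))_{i,j\le n}$. This matrix has trace $n$, and $e_1\ge n\min k$, where $\min k>0$. The chain rule for the information gain [13] gives
$$\Big(1+\frac{e_1}{\bar\lambda}\Big)\Big(1+\frac{n-e_1}{\bar\lambda}\Big)\le\det\Big(\mathrm{Id}+\frac{\mathbf K_n}{\bar\lambda}\Big)\le\prod_{t<n}(1-\gamma_t^2)^{-1}=O(n^{1+4\eta}).$$
So $n-e_1=O(n^{4\eta})$, and
$$\sum_{i,j\le n}\big(1-k(\theta_i,\theta_j)^2\big)\le n^2-e_1^2=O(n^{1+4\eta}).$$
On $\Theta$ we have $1-k(\theta,\theta')^2\ge c|\theta-\theta'|^2$. The averages $\bar\theta_n=n^{-1}\sum_{t\le n}\theta_t$ therefore satisfy $\sum_{t\le n}|\theta_t-\bar\theta_n|^2=O(n^{4\eta})$. In particular, $|\bar\theta_n-\bar\theta_{n'}|=O(n^{-1/2+2\eta})$ for $n\le n'\le2n$. Summing over dyadic blocks shows that $\bar\theta_n$ has a limit $\theta_\infty$, and that
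$$\sum_{t\le n}|\theta_t-\theta_\infty|^2=O(n^{4\eta}).$$

Now use $g=k(\theta,\cdot)-k(\theta,\theta_\infty)k(\theta_\infty,\cdot)$ in (2). This function satisfies $g(\theta)=\|g\|^2=1-k(\theta,\theta_\infty)^2$. It vanishes at $\theta_\infty$, so $|g(\theta_t)|\le C\|g\|\,|\theta_t-\theta_\infty|$. Hence
$$\sigma_n^2(\theta)\ge c|\theta-\theta_\infty|^2n^{-4\eta}\qquad\text{for all }\theta\in\Theta .$$
By (20), every central point lies within $O(n^{-1/2+4\eta})$ of $\theta_\infty$. By Lemma 8, this includes $\hat\theta_n$ and the points chosen at EI steps. It follows that $n/I_n\to\lambda(\theta_\infty)$. Proposition 4 shows that $\theta_\infty$ is a root.

*Step 3: the cost.* At late EI steps, $\rho_t^2(\theta_{t+1})\le(1+\varepsilon)m\lambda(\theta_\infty)\gamma_t^2$. The other steps contribute $o(\log n)$ to the sum in (4). By (20),
$$\limsup_n\frac{\mathcal C_n}{\log n}\le(1+\varepsilon)(1+4\eta)\,m\lambda(\theta_\infty).$$
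Taking first $\eta$ and then $s$ small, and applying Proposition 7, proves Theorem 6.

Under Assumption 2, $s_\infty=0$ almost surely on $\mathcal E$. We may then let $\eta$ and $s$ tend to $0$ along a sequence. Together with Theorem 3, this proves Theorem 5(a) and (b).

*Step 4: the limit law.* Let Assumption 2 hold, and put $X_t=e^{-P_t}$. For large $t$, inequality (2) gives $X_t\le2I_t$. At late EI steps, centrality gives $|\lambda_{t+1}X_t\gamma_t^2-1|\le\varepsilon$. Add these two conditions to the definition of $\mathcal G_t$, and set
$$M_n=\sum_{t<n}1_{\mathcal G_t}X_t(\Delta P_t-\mathbb E_t\Delta P_t).$$
By (6), $\mathbb EM_n^2\le C\varepsilon n^2$, where $C$ depends only on $\lambda$.

We always have $X_{t+1}-X_t\ge-X_t\Delta P_t$. On $\mathcal G_t$, we also have $-X_t\mathbb E_t\Delta P_t\ge(1-4\eta)/\lambda_{t+1}$. Since $\sum_{t_j\le n}t_j\le(1+o(1))n$, the exploration steps change $X$ by at most $C\varepsilon n$ in total for large $n$. So for small $s$, almost surely on $\mathcal E$,
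$$X_n\ge(1-5\eta)I_n-M_n\qquad\text{for large }n .$$
Chebyshev's inequality gives $\mathbb P(|M_n|>\eta I_n)\le C\varepsilon/\eta^2$, which is at most $\eta$ for small $s$. As $\eta$ is arbitrary and $I_n\varsigma_n^2\ge1$, we conclude that $I_n\varsigma_n^2\to1$ in probability under $\mathbb P(\,\cdot\mid\mathcal E)$.

Since $s$ is arbitrary, Lemma 8 gives $z_n(\hat\theta_n)\to0$ and $\sigma_n(\hat\theta_n)/\varsigma_n\to1$ almost surely on $\mathcal E$. Write
$$f(\hat\theta_n)=\sigma_n(\hat\theta_n)\big(z_n(\hat\theta_n)+Z_n\big),$$
where $Z_n$ is standard normal and independent of $\mathcal F_n$. By Proposition 4, $\mathbb P(\mathcal E\mid\mathcal F_n)\to1_{\mathcal E}$ in $L^1$. Hence $Z_n\Rightarrow\mathcal N(0,\mathrm{Id})$ also under $\mathbb P(\,\cdot\mid\mathcal E)$. Slutsky's theorem and $n/I_n\to\lambda(\theta_\infty)$ give Theorem 5(c). ∎
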